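\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Two-sided infinite-horizon Fuk-Nagaev inequalities\\ for arbitrary random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the tail of the all-time supremum of a random walk from above and below by one variational expression in the law of its i.i.d.\ steps, without any moment, drift or regularity condition. The bounds match up to a factor $1-\eps$, placed either in the level or in the exponent, and a constant that depends only on $\eps$. For steps with a finite negative mean, and at levels satisfying two explicit conditions, a second pair of bounds is accurate up to factors close to one in both the level and the probability. As an application, we obtain logarithmic asymptotics of ruin probabilities under re-insurance, for arbitrary heavy-tailed claims with finite mean and, when variances are finite, in heavy traffic.
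\end{abstract}

\section{Introduction and main results}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ with values in $[-\infty,\infty)$ and $\Prob{X>0}>0$. Put $S_0=0$, $S_n=X_1+\cdots+X_n$ and
\begin{equation}
M=\sup_{n\geq0}S_n .
\end{equation}
The value $-\infty$ allows the walk to be killed at a geometric time. The quantity $\Prob{M>x}$ is both a ruin probability and the tail of the stationary waiting time in a single-server queue. Our aim is to estimate it from both sides, for every law of $X$ and every $x$.

Asymptotic results cover separate classes of laws: light tails \cite{AA}, subexponential integrated tails \cite{V,FKZ}, steps without a mean \cite{DFK}, and regularly varying tails in heavy traffic \cite{OBG}. Non-asymptotic bounds for heavy tails usually rest on truncation. For $y>0$, let $M(y)$ be the supremum of the walk with steps $\min\{X_i,y\}$, and set
\begin{equation}
\varphi_y(s)=\Exp{e^{s\min\{X,y\}}},\qquad \gamma(y)=\sup\{s>0:\varphi_y(s)\leq1\},
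\end{equation}
with $\sup\emptyset=0$. The truncated walk overshoots a level by at most $y$, so optional stopping gives the classical Lundberg inequalities
\begin{equation}\label{lund}
e^{-\gamma(y)(x+y)}\leq\Prob{M(y)>x}\leq\Prob{M(y)\geq x}\leq e^{-\gamma(y)x},\qquad x\geq0 .
\end{equation}
(If $\gamma(y)=0$, then $M(y)=\infty$ a.s.)

Janssen and Zwart \cite{JZ} turned the last inequality into infinite-horizon versions of the Fuk-Nagaev inequalities \cite{FN}. For steps with negative mean and large $y$, they bound $\gamma(y)$ from below under a moment condition, and also for tails of log-normal or Weibull type. They observe that for power tails their bound misses the true exponent by a round-off, because the number of large jumps is an integer. Upper bounds for $M$ under moment conditions are due to Kugler and Wachtel \cite{KW}. Two-sided bounds for geometric sums, some based on a truncated Lundberg equation, can be found in \cite{CG,Kal}. These take the ladder height distribution as input, which is explicit only in special cases.

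We show that $\gamma(\cdot)$ and one further integral describe the tail of $M$ for all random walks. For $u>0$, let $Z_u=\max\{-1,\min\{X/u,1\}\}$, and define
\begin{equation}
h(u)=\Exp{Z_u^2}+\left|\Exp{Z_u}\right|,\qquad
\Lambda(x)=\Exp{\frac1{h(X-x)};X>x},\quad x\geq0 .
\end{equation}
The function $h$ is a version of Pruitt's function \cite{P}: the walk needs about $1/h(u)$ steps to move a distance $u$. If $\mu=\Exp{X}\in(-\infty,0)$, then $h(u)\sim|\mu|/u$ as $u\to\infty$, so $\Lambda(x)$ plays the role of the integrated tail $\Exp{(X-x)^+}/|\mu|$.

The walk can gain a height $x$ through many steps truncated at some level $y$, or through one jump. Accordingly, we put
\begin{equation}\label{cost}
\lambda(x)=\log\Big(1+\frac4{\Lambda(x)}\Big)\in[0,\infty],\qquad
c(x)=\min\Big\{\inf_{y>0}\gamma(y)(x+y),\ \lambda(x)\Big\},
\end{equation}
and let $I(x)$ be the cost of the cheapest succession of such moves:
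\begin{equation}\label{rate}
I(x)=\inf\Big\{\sum_{i=1}^kc(x_i):\ k\geq1,\ x_i\geq0,\ \sum_{i=1}^kx_i\geq x\Big\}.
\end{equation}
The function $I$ is finite, nondecreasing and subadditive. Since $\gamma$ is nonincreasing, at most one move of the first kind is needed in (\ref{rate}).

\begin{theorem}\label{thm1}
There is an absolute constant $C$ such that, with $C_\eps=(2/\eps)^{C/\eps}$,
\begin{equation}\label{main}
e^{-I(x)}\leq\Prob{M>x}\leq C_\eps\min\left\{e^{-I((1-\eps)x)},\ e^{-(1-\eps)I(x)}\right\}
\end{equation}
for every law of $X$, every $x>0$ and every $\eps\in(0,1)$.
\end{theorem}

Our value of $C$ is large, but it does not depend on the law. The theorem therefore applies to $M(y)$ for all $x$ and $y$, and to walks whose drift tends to zero. Optimizing the second upper bound over $\eps$ gives
\begin{equation}\label{logerr}
I(x)-C'\sqrt{I(x)\log I(x)}\leq-\log\Prob{M>x}\leq I(x)\qquad\text{whenever } I(x)\geq2,
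\end{equation}
with $C'$ absolute. Integrating the first one, with $\eps=\frac12\sqrt{\log(2p)/p}$, determines all moments: for $p\geq1$,
\begin{equation}
A_p\leq\Exp{M^p}^{1/p}\leq\Big(1+C'\sqrt{\tfrac{\log(2p)}p}\Big)A_p,
\qquad A_p^p=\int_0^\infty px^{p-1}e^{-I(x)}dx .
\end{equation}
The order of $\log C_\eps$ as $\eps\downarrow0$ cannot be improved. If a fixed factor in the level is acceptable, a single move suffices:
\begin{equation}\label{onemove}
e^{-c(x)}\leq\Prob{M>x}\leq e^{30-c(x/15)},\qquad x>0 .
\end{equation}
These last two statements are proved at the end of Section \ref{sec2}.

Our second theorem replaces $C_\eps$ by a factor close to one. Suppose that $\mu\in(-\infty,0)$, and let $\rho=\Exp{X^+}/\Exp{X^-}<1$. Let $\hat M$ be the sum of a geometric number of independent variables with density $\Prob{X>u}/\Exp{X^+}$, $u>0$, where the number equals $k\geq0$ with probability $(1-\rho)\rho^k$. This is the distribution given by the Pollaczek-Khinchine formula.

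\begin{theorem}\label{thm2}
Suppose that $\mu\in(-\infty,0)$. Let the integer $n\geq2$ and the level $y>0$ satisfy
\begin{equation}\label{cond}
y\gamma(y)\geq20n\log(2n),\qquad \Exp{\Big(|X|-\frac y{10n}\Big)^+}\leq\frac{|\mu|}{30n^2}.
\end{equation}
Let $\xi$ be exponential with rate $\gamma(y)$ and independent of $\hat M$. Then, for $0\leq x\leq ny$,
\begin{equation}\label{main2}
\frac n{n+1}\,\Prob{\hat M+\xi>x+3y}\leq\Prob{M>x}\leq\frac{n+1}n\,\Prob{\hat M+\xi>x-2y}.
\end{equation}
\end{theorem}

With $y=x/n$, the relative error is at most $3/n$ in the level and $1/n$ in the probability. By (\ref{lund}), $e^{-2y\gamma(y)}\leq\Prob{M>y}$, so for any law with finite negative mean, (\ref{cond}) holds for all large $y$. If the variance is finite, Kingman's bound $\Exp{M}\leq\Exp{X^2}/(2|\mu|)$ \cite{King} shows that $y\geq(2n)^{40n}\Exp{X^2}/|\mu|$ is sufficient, whatever the shape of the tail.

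The closest results that hold for all laws concern sums with a fixed number of terms. Hahn and Klass \cite{HK} enclose the tail of an i.i.d.\ sum between multiples of a truncated exponential bound and of its square. Lata{\l}a \cite{L} and Hitczenko and Montgomery-Smith \cite{HM} estimate moments and tails of sums up to absolute constants. We know of no earlier result of this kind for $M$. The idea of minimizing over several large jumps is familiar from finite-horizon theory for power tails \cite{RBZ,KM,CB} and Weibull tails \cite{BBRZ}.

Our proofs use classical tools: ladder heights, the inequalities (\ref{lund}), and Pruitt's exit time estimate. The difficulty specific to the infinite horizon is that a large jump may start at any depth, and the time spent at a given depth depends on an unknown Wiener-Hopf factor. We show that this time is of order $1/h$ on all scales beyond the median of $M$, and that the median itself can be reached at a cost bounded by an absolute constant. Subadditivity then absorbs all smaller scales.

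Sections \ref{sec2} and \ref{sec3} contain the proofs of the two theorems. In Section \ref{sec4} we treat the re-insurance model of \cite{JZ}, with no regularity assumption on the claims and no relation between capital and retention. Estimates for passage times are collected in the appendix.

\section{Proof of Theorem \ref{thm1}}\label{sec2}

The supremum is either a.s.\ finite or a.s.\ infinite, and we may assume that it is finite. For the lower bound this is clear. For the upper bounds, replace each step independently by $-\infty$ with probability $1-\kappa$. This multiplies the law of $X$ on $\mathbb R$ by $\kappa$, and turns $h(u)$ into
\[
\kappa\Exp{Z_u^2}+1-\kappa+\left|\kappa\Exp{Z_u}-(1-\kappa)\right|\geq\kappa h(u).
\]
Hence $\gamma$, $\lambda$, $c$ and $I$ do not decrease. The new supremum is finite, and its tail at $x$ tends to $\Prob{M>x}$ as $\kappa\uparrow1$.

We thus have $p_0=\Prob{M=0}>0$. Let $m=\inf\{u\geq0:\Prob{M>u}\leq1/2\}$ be the median of $M$. Let $H$ be the first positive value of the walk, with $H=-\infty$ if there is none. For $z>0$, let $T(z)$ be the expected time at which the walk enters $[-\infty,-z]$. The function $T$ is nondecreasing and, by the strong Markov property, subadditive. We show in the appendix that
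\begin{equation}\label{ladder}
\Prob{H>u}=p_0\Pi(u),\qquad\text{where }\ \Pi(u)=\Exp{T(X-u);X>u},\quad u\geq0,
\end{equation}
and that
\begin{equation}\label{Tbounds}
T(z)\geq\frac1{4h(z)}\quad(z>0),\qquad T(z)\leq\frac{252}{h(z)}\quad(z>6m).
\end{equation}
It follows that
\begin{equation}\label{PiLam}
\Lambda(u)\leq4\Pi(u),\qquad\Pi(u+6m)\leq252\Lambda(u),\qquad u\geq0 .
\end{equation}

\paragraph{The lower bound.}
The probability that some ladder height exceeds $u$ equals $\Pi(u)/(1+\Pi(u))$. Therefore
\begin{equation}\label{onejump}
\Prob{M>u}\geq\frac{\Pi(u)}{1+\Pi(u)}\geq e^{-\lambda(u)} .
\end{equation}
Together with (\ref{lund}) and $M\geq M(y)$, this gives $\Prob{M>u}\geq e^{-c(u)}$. By the strong Markov property,
\begin{equation}\label{super}
\Prob{M>u+z}\geq\Prob{M>u}\Prob{M>z},\qquad u,z\geq0,
\end{equation}
and the lower bound in (\ref{main}) follows.

\paragraph{A decomposition of $M$.}
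Fix $y>0$. A \emph{cycle} is a copy of the path of the walk up to its first positive value. If there is no such value, the cycle is infinite and has height $-\infty$. We build the walk from an i.i.d.\ sequence of cycles, concatenated up to the first infinite one. Call a cycle \emph{light} if it is finite and all its steps are at most $y$.

Let $Y_1,Y_2,\ldots$ be the heights of the successive cycles that are not light. Let $G_0$ be the total height of the light cycles before the first of them, and $G_i$ the total height of those between the $i$th and the $(i+1)$th. The sequences $(G_i)$ and $(Y_i)$ are i.i.d.\ and independent of each other, and
\begin{equation}\label{dec}
M=\sum_{i=0}^NG_i+\sum_{i=1}^NY_i,\qquad N=\min\{i\geq0:Y_{i+1}=-\infty\}.
\end{equation}
We have $G_0\leq M(y)$, and a cycle fails to be light with probability at least $p_0$. Hence
\begin{equation}\label{GY}
\Prob{G_0\geq u}\leq e^{-\gamma(y)u},\qquad\Prob{Y_1>u}\leq\Pi(u),\qquad u\geq0 .
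\end{equation}
A cycle with a large step may still have a small height. To control such cycles we show that
\begin{equation}\label{heavy}
\Prob{Y_1>0}\leq5\Pi(y/2)\qquad\text{if }y\gamma(y)\geq2 .
\end{equation}
A finite cycle that is not light has a last step exceeding $y$, say at time $j+1$. Then $S_0,\ldots,S_j\leq0$, and the truncated walk formed by the later steps has a supremum larger than $-S_{j+1}$. By (\ref{lund}), this supremum is stochastically smaller than an independent exponential variable $\xi$ with rate $\gamma(y)$. Summing over $j$ and using (\ref{dual}), we obtain
\[
\Prob{Y_1>0}\leq\frac1{p_0}\sum_{j\geq0}\Prob{\max_{i\leq j}S_i\leq0,\ X_{j+1}>y,\ S_j>-X_{j+1}-\xi}
=\Exp{T(X+\xi);X>y}.
\]
For $t>y$, subadditivity gives
\[
\Exp{T(t+\xi)}\leq\Big(2+\frac1{t\gamma(y)}\Big)T(t)\leq5T(t/2)\leq5T(t-y/2),
\]
which proves (\ref{heavy}).

\paragraph{The cost of the median.}
We claim that
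\begin{equation}\label{median}
c(u)\leq30\qquad\text{if }m>0\text{ and }0\leq u\leq m .
\end{equation}
Take $y=14m$. If $m\gamma(y)\leq2$, then $c(u)\leq15m\gamma(y)\leq30$. Otherwise (\ref{dec})--(\ref{heavy}) and (\ref{PiLam}) yield
\[
\tfrac12\leq\Prob{M\geq m}\leq\Prob{G_0\geq m}+\Prob{Y_1>0}\leq e^{-2}+5\Pi(7m)\leq e^{-2}+1260\Lambda(u).
\]
Then $\Lambda(u)\geq1/3500$, so that $\lambda(u)<10$. This proves (\ref{median}).

For use in Section \ref{sec4}, we continue in slightly greater generality. Let $K\geq0$, and let
\begin{equation}\label{Jclass}
J:[0,\infty)\to[0,\infty)\ \text{ be nondecreasing and subadditive, with }J\leq c+K .
\end{equation}
The theorem concerns $J=I$ and $K=0$. Put $b_0=190+7K$, and suppose that $J(u)\geq b_0$. If $m>0$, then $J(6m)\leq180+6K$ by (\ref{median}), so $u>6m$ and
\[
\lambda(u-6m)\geq J(u-6m)-K\geq J(u)-180-7K\geq10 .
\]
These inequalities also hold if $m=0$. Since $\Lambda=4/(e^\lambda-1)\leq5e^{-\lambda}$ for $\lambda\geq10$, and $1260<e^8$, we get from (\ref{PiLam})
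\begin{equation}\label{PiJ}
\Pi(u)\leq e^{b_0-2-J(u)}\qquad\text{if }J(u)\geq b_0 .
\end{equation}
Now let $v>0$ satisfy $J(v)\geq b_0$, and use the decomposition with $y=2v$. As $3v\gamma(2v)\geq J(v)-K\geq190$, the condition in (\ref{heavy}) holds. Combining (\ref{GY}), (\ref{heavy}) and (\ref{PiJ}), we conclude that
\begin{equation}\label{key}
\Prob{Y_1>u}\leq e^{b_0-J(\max\{u,v\})},\qquad u\geq0 .
\end{equation}

\paragraph{The first upper bound.}
Take $J=I$ and $b_0=190$. Let $n=\lceil4/\eps\rceil\geq5$ and $v=x/n$, so that $I(x)\leq nI(v)$. We prove that
\begin{equation}\label{level}
\Prob{M>x}\leq(n^4e^{b_0})^n\,e^{-I(x-4v)},
\end{equation}
which implies the first upper bound in (\ref{main}). If $I(v)<b_0$, the right-hand side exceeds one. Otherwise (\ref{key}) applies with $y=2v$, and
\begin{equation}\label{manyN}
\Prob{N\geq n}\leq e^{n(b_0-I(v))}\leq e^{nb_0-I(x)} .
\end{equation}

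Suppose that $N=k<n$ and $M>x$. Round the $2k+1$ terms in (\ref{dec}) down to nonnegative multiples $g_i\leq G_i$ and $u_i<Y_i$ of $x/n^2$. This loses at most $2v$ in total. By decreasing these numbers further, we can arrange that their sum is exactly $x-2v$. There are at most $n^{4k}$ such vectors. For each of them, with $g=g_0+\cdots+g_k$, (\ref{GY}) and (\ref{key}) give
\[
\Prob{G_i\geq g_i\text{ for }0\leq i\leq k,\ Y_i>u_i\text{ for }1\leq i\leq k}
\leq\exp\Big\{kb_0-\gamma(2v)g-\sum_{i=1}^kI(u_i)\Big\}.
\]
If $g\geq2v$, then $\gamma(2v)g\geq I(g-2v)$ by (\ref{cost}). If $g<2v$, then $\sum_iu_i>x-4v>0$. In both cases, subadditivity bounds the last display by $e^{kb_0-I(x-4v)}$. Summing over the vectors and over $k<n$, and adding (\ref{manyN}), we obtain (\ref{level}).

\paragraph{The second upper bound.}
We prove that every $J$ as in (\ref{Jclass}) satisfies
\begin{equation}\label{expo}
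\Prob{M>x}\leq\frac2\eps\,e^{5b}\,e^{-(1-\eps)J(x)},\qquad b=\frac{b_0+\log(2/\eps^2)}\eps .
\end{equation}
This time the truncation level is chosen according to its cost. If $J<b$ everywhere, (\ref{expo}) is trivial. Suppose next that $J$ takes on $(0,\infty)$ both a value below $b$ and a value at least $b$. Then there is a $v>0$ with $J(v/2)<b\leq J(v)$, and so $J(v)\leq2b$. Take $y=2v$ and write $\gamma=\gamma(2v)$. We have
\begin{equation}\label{lin}
J(z)\leq\gamma z+5b,\qquad z\geq0 .
\end{equation}
Indeed, if $\gamma v\leq2b$, then $J(z)\leq\gamma(z+2v)+K\leq\gamma z+5b$. If $\gamma v>2b$, then $J(z)\leq(z/v+1)J(v)\leq\gamma z+2b$.

On $\{Y_i>0\}$, let $V_i=J(Y_i-)$ be the left limit of $J$ at $Y_i$. If $M>x$, the sum in (\ref{dec}) still exceeds $x$ after each $Y_i$ is slightly decreased. Subadditivity and (\ref{lin}) therefore give
\begin{equation}\label{path}
J(x)\leq5b+\gamma\sum_{i=0}^NG_i+\sum_{i=1}^NV_i\qquad\text{on }\{M>x\}.
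\end{equation}
The event $\{Y_1>0,V_1>t\}$ is the union of the nested events $\{Y_1>u\}$ over all $u>0$ with $J(u)>t$. By (\ref{key}),
\begin{equation}\label{Vtail}
\Prob{Y_1>0,V_1>t}\leq e^{b_0-\max\{t,b\}},\qquad t\in\mathbb R .
\end{equation}
From this and (\ref{GY}),
\[
\Exp{e^{(1-\eps)V_1};Y_1>0}\leq e^{b_0}\int_b^\infty e^{-\eps t}dt=\frac\eps2,
\qquad\Exp{e^{(1-\eps)\gamma G_0}}\leq\frac1\eps .
\]
Using (\ref{path}) and summing over the values of $N$, we find
\[
e^{(1-\eps)J(x)}\Prob{M>x}\leq e^{5b}\sum_{k\geq0}\eps^{-k-1}(\eps/2)^k=\frac2\eps e^{5b}.
\]

Finally, suppose that $J\geq b$ on $(0,\infty)$. We then declare no cycle to be light, so that $G_i=0$ and the $Y_i$ are copies of $H$. Now (\ref{Vtail}) follows from (\ref{ladder}) and (\ref{PiJ}), and $J(x)\leq\sum_{i=1}^NV_i$ on $\{M>x\}$. The same computation gives (\ref{expo}). This completes the proof of Theorem \ref{thm1}.

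\medskip
\noindent{\bf Remarks.}
\begin{enumerate}
\item The upper bound in (\ref{onemove}) states that $\Prob{M>15x}\leq e^{30-c(x)}$ for $x>0$. As above, we may assume that $M$ is finite, and also that $c(x)>30$. Then $x>m$ by (\ref{median}), and $y=14x$ satisfies $y\gamma(y)\geq2$. Consequently,
\[
\Prob{M>15x}\leq e^{-15x\gamma(14x)}+5\Pi(7x)\leq e^{-c(x)}+1260\Lambda(x)\leq6301e^{-c(x)}.
\]

\item To see that $\log C_\eps$ must be of order $\eps^{-1}\log(1/\eps)$, let $b$ be a large even integer. Let $\Prob{X=j}=e^{-j}$ for $j=b,\ldots,2b$, and $X=-\infty$ otherwise. Then $h\geq1/2$ and $\Prob{X>u}\leq2e^{-u}$, so $\lambda(u)\geq u$. Moreover, $\gamma(y)\geq1-b^{-1}\log(b+1)$ and $y\gamma(y)\geq b-1$ for all $y$. It follows that
\[
I(u)\geq\min\{u,\ b(b-1)/\log(b+1)\}.
\]
Take $k=\lfloor b/(2\log b)\rfloor$ and $x=3bk/2-1$, so that $I(u)\geq u$ on $[0,x]$. The most frequent sum of $k$ numbers from $\{b,\ldots,2b\}$ is $3bk/2$. Hence
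\[
\Prob{M>x}\geq\Prob{S_k=x+1}\geq e^{-x-1}\frac{(b+1)^k}{bk+1}\geq e^{-x+b/3}.
\]
A constant valid in either upper bound of (\ref{main}) thus has logarithm at least $b/3-\eps x$. For small $\eps$ and $b\sim\frac1{10}\eps^{-1}\log(1/\eps)$, this exceeds $b/5$.
\end{enumerate}

\section{Proof of Theorem \ref{thm2}}\label{sec3}

Put $\hat\Pi(u)=\Exp{(X-u)^+}/|\mu|$. Wald's identity gives $T(z)\geq z/|\mu|$, and so
\begin{equation}\label{hatlow}
\Pi(u)\geq\hat\Pi(u),\qquad u\geq0 .
\end{equation}
Suppose that $\Exp{(|X|-w)^+}\leq\delta|\mu|$ for some $w>0$ and $\delta\in(0,1)$. The walk with steps $\max\{X_i,-w\}$ lies above $S_n$, has drift at most $-(1-\delta)|\mu|$, and undershoots a level by at most $w$. Wald's identity for this walk gives $T(z)\leq(z+w)/((1-\delta)|\mu|)$. Therefore
\begin{equation}\label{hatup}
(1-\delta)\Pi(u+w)\leq\hat\Pi(u),\qquad u\geq0 .
\end{equation}

We also use the Poisson form of a geometric sum. Given a standard exponential variable $\mathcal E$, consider a Poisson process on $(0,\infty)$ with $\mathcal E\Pi(u)$ points above $u$ on average. By (\ref{ladder}), its points are distributed as the collection of ladder heights, and their sum as $M$. With $\hat\Pi$ in place of $\Pi$, the sum is distributed as $\hat M$. Coupling through inverse tail functions shows that such a sum increases stochastically with the tail function. In particular, $\hat M$ is stochastically smaller than $M$.

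Write $\gamma=\gamma(y)$ and fix $x\in[0,ny]$. For the lower bound, take $\xi$ independent of $M$, and split the event $\{M+\xi>x+3y\}$ according to the value of $\xi$. The part with $\xi\leq3y$ has probability at most $\Prob{M>x}$. For $1\leq j\leq x/y$, the part with $(j+2)y<\xi\leq(j+3)y$ has probability at most
\[
e^{-\gamma(j+2)y}\Prob{M>x-jy}\leq e^{-\gamma y}\Prob{M>jy}\Prob{M>x-jy}\leq e^{-\gamma y}\Prob{M>x},
\]
by (\ref{lund}) and (\ref{super}). On the remaining part, $\xi>x+2y$, and by (\ref{lund}) this too has probability at most $e^{-\gamma y}\Prob{M>x}$. Thus
\[
\Prob{\hat M+\xi>x+3y}\leq\left(1+(n+1)e^{-\gamma y}\right)\Prob{M>x}\leq\frac{n+1}n\Prob{M>x}.
\]

For the upper bound, set $k=10n$, $w=y/k$ and $\delta=1/(30n^2)$, so that (\ref{hatup}) holds. We use the decomposition (\ref{dec}) at level $y$. Let $p=\hat\Pi(y/4)$, and note that $p\leq\delta\leq1/120$. By (\ref{heavy}) and (\ref{hatup}), $\Prob{Y_1>0}\leq6p$. On the other hand, $\hat M>x$ as soon as $4n$ of its terms exceed $y/4$, which has probability $(p/(1+p))^{4n}$. Hence
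\begin{equation}\label{Nlarge}
\Prob{N\geq k}\leq(6p)^{10n}\leq\left(6^{10}p^6(1+p)^4\right)^n\Prob{\hat M>x}\leq\frac1{2n}\Prob{\hat M>x}.
\end{equation}

On $\{N<k\}$ we have $M\leq\Gamma+\Sigma$, where $\Sigma=Y_1+\cdots+Y_N$ and $\Gamma=G_0+\cdots+G_{k-1}$. The variable $\Gamma$ is independent of $(N,\Sigma)$. By (\ref{GY}), Chernoff's inequality with parameter $(1-\frac1{2n})\gamma$, and (\ref{cond}), we have for $z\leq ny$
\[
\Prob{\Gamma>z}\leq(2n)^ke^{\gamma y/2}e^{-\gamma z}\leq e^{-\gamma(z-y)} .
\]
So $\Prob{\Gamma>z}\leq\Prob{\xi>z-y}$ for $z\leq ny$. Taking $z=x-\Sigma$, with $\xi$ independent of $(N,\Sigma)$, gives
\begin{equation}\label{Nsmall}
\Prob{M>x,N<k}\leq\Prob{\xi+\Sigma>x-y,N<k}.
\end{equation}

To compare $\Sigma$ with $\hat M$, keep each ladder height of the walk independently with probability $1-\delta$, and replace each kept height $t$ by $(t-w)^+$. The resulting sum $M'$ has the Poisson form above, with tail function $(1-\delta)\Pi(\cdot+w)$. By (\ref{hatup}), it is stochastically smaller than $\hat M$. If $N<k$, then with conditional probability at least $(1-\delta)^k$ all of $Y_1,\ldots,Y_N$ are kept, in which case $M'\geq\Sigma-y$. Therefore, for every real $u$,
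\[
\Prob{\Sigma>u,N<k}\leq(1-\delta)^{-k}\,\Prob{\hat M>u-y}\leq\Big(1+\frac1{2n}\Big)\Prob{\hat M>u-y},
\]
where we used $k\delta=1/(3n)$. Inserting this into (\ref{Nsmall}) and adding (\ref{Nlarge}) proves the upper bound in (\ref{main2}).

\section{Application to ruin under re-insurance}\label{sec4}

An insurer with initial capital $x$ collects premiums at rate $r$. Claim sizes and inter-claim times form independent i.i.d.\ sequences, distributed as $B$ and $A$. Claims of size at least $y$ are paid by a re-insurer. The ruin probability is then $\Prob{M>x}$, with
\begin{equation}\label{model}
X=B\,\mathbf 1\{B<y\}-rA .
\end{equation}
In \cite{JZ}, exact asymptotics are given for regularly varying $B$, constant $A$, and $y=ax$ with $1/a$ not an integer. On the logarithmic scale, none of these restrictions is needed.

We let the step $X$ depend on $x$, and suppress this in the notation. We assume that $X\to X^*$ a.s.\ as $x\to\infty$, and that $|X|\leq D$ for a fixed random variable $D$. This covers (\ref{model}) with $y\to\infty$ at any rate and a convergent premium rate. It also covers the steps $\min\{X^*,y\}$, and the case $X=X^*$. With $\mu=\Exp X$, define
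\begin{align}
q(u)&=\log\Big(1+\frac{|\mu|}{\Exp{(X-u)^+}}\Big),\\
J_\theta(z)&=\inf\Big\{\theta z_0+\sum_{i=1}^kq(z_i):\ k\geq0,\ z_i\geq0,\ \sum_{i=0}^kz_i\geq z\Big\}.
\end{align}
We write $J_\infty$ for the same infimum with $z_0=0$.

\begin{proposition}\label{prop}
Under the assumptions above, the following hold as $x\to\infty$.
\begin{enumerate}
\item[(a)] If $\Exp D<\infty$, $\Exp{X^*}<0$ and $\Exp{e^{sX^*}}=\infty$ for all $s>0$, then
\[
-\log\Prob{M>x}\sim J_\infty(x).
\]
\item[(b)] If $\Exp{D^2}<\infty$, $\Exp{X^*}=0$, $\sigma^2=\Exp{(X^*)^2}>0$, $\mu<0$ and $|\mu|x\to\infty$, then
\[
-\log\Prob{M>x}\sim J_\theta(x),\qquad\theta=2|\mu|/\sigma^2 .
\]
\end{enumerate}
\end{proposition}

Thus, with a fixed negative drift, large jumps alone determine the exponent, for every heavy-tailed law. In heavy traffic they can combine with a diffusive rise.

\begin{proof}
Fix $\eps\in(0,1)$. We first choose $w$, and in case (a) also $\theta$, so that $\theta w$ is constant and, for large $x$ and $s_0=(1-\eps)\theta$,
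\begin{equation}\label{choice}
\Exp{(|X|-w)^+}\leq\frac{|\mu|}2,\qquad
\frac{\varphi_w(s_0)-1}{s_0}+|\mu|\int_0^{\hat\Pi(w)}\Big(1+\frac1t\Big)^{1-\eps}dt\leq0 .
\end{equation}
In case (a), take a constant $w$ so large that the first inequality holds and the integral is at most $1/4$. For the limit law, $(\varphi_w(s)-1)/s$ tends to $\Exp{\min\{X^*,w\}}\leq\Exp{X^*}$ as $s\downarrow0$. So for a small constant $\theta$ and all large $x$, the first term of the second inequality is at most $-|\mu|/2$.

In case (b), take $w=1/|\mu|$. Then $\Exp{(|X|-w)^+}\leq\Exp{D^2;D>w}/w=o(|\mu|)$, so $\hat\Pi(w)\to0$. Taylor's formula and dominated convergence give, for each fixed $t>0$,
\begin{equation}\label{taylor}
\frac{\varphi_w(t\theta)-1}{t\theta}=\mu+\tfrac12t\theta\sigma^2+o(|\mu|)=(t-1+o(1))|\mu| ,
\end{equation}
which yields (\ref{choice}).

Next we check that $J=(1-\eps)J_\theta$ satisfies (\ref{Jclass}) with $K=\theta w+\log2$. It is finite, nondecreasing and subadditive. Given $v>0$, put
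\[
s_1=\min\Big\{\theta,\inf_{0<u\leq v}\frac{q(u)}u\Big\}>0,\qquad s=(1-\eps)s_1 .
\]
Using either $z_0=z$ or equal pieces of size $u\leq v$, we see that $J_\theta(z)\leq s_1(z+v)$. By convexity of $\varphi_w$,
\[
\frac{\varphi_v(s)-1}s\leq\frac{\varphi_w(s_0)-1}{s_0}+\int_w^{\max\{v,w\}}e^{su}\Prob{X>u}du .
\]
For $u\leq v$ we have $e^{su}\leq(1+1/\hat\Pi(u))^{1-\eps}$. The substitution $t=\hat\Pi(u)$ and (\ref{choice}) now show that $\varphi_v(s)\leq1$. Hence $\gamma(v)\geq s$ and $J(z)\leq\gamma(v)(z+v)$.

For the other term of (\ref{cost}), (\ref{PiLam}) and (\ref{hatup}) give $\Lambda(u+w)\leq8\hat\Pi(u)$, so $\lambda(u+w)\geq q(u)-\log2$. Thus $J_\theta(u+w)\leq\theta w+q(u)\leq\lambda(u+w)+K$, while $J_\theta\leq K$ on $[0,w]$. This verifies (\ref{Jclass}), and (\ref{expo}) yields
\begin{equation}\label{appup}
-\log\Prob{M>x}\geq(1-\eps)^2J_\theta(x)-O(1).
\end{equation}

In the other direction, (\ref{onejump}) and (\ref{hatlow}) give the known bound $\Prob{M>u}\geq e^{-q(u)}$; see \cite[Chapter 5]{FKZ}. In case (b), (\ref{taylor}) implies $\gamma(w)\sim\theta$. By (\ref{lund}) and (\ref{super}),
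\[
-\log\Prob{M>x}\leq(1+o(1))J_\theta(x)+O(1).
\]
The left-hand side tends to infinity by Kingman's bound, and (b) follows.

In case (a), (\ref{super}) gives $-\log\Prob{M>x}\leq J_\infty(x)$. Since $X^*$ has no exponential moment, there is a fixed $u_1>0$ with $q(u_1)\leq\theta u_1$ for all large $x$. Replacing $z_0$ by $\lceil z_0/u_1\rceil$ pieces of size $u_1$ shows that $J_\infty\leq J_\theta+\theta u_1$. Finally, $\Exp{(X-u)^+}\leq\Exp{(D-u)^+}$. So, uniformly in large $x$, $q(u)$ is bounded away from zero and tends to infinity with $u$. Hence $J_\infty(x)\to\infty$, and (a) follows from (\ref{appup}).
\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item The case of Weibull-type claims is left open in \cite{JZ}. Consider (\ref{model}) with $y=ax$, a fixed $r$ with $\Exp B<r\Exp A<\infty$, and $-\log\Prob{B>u}\sim u^\beta$, $\beta\in(0,1)$. For every $a>0$,
\[
-\log\Prob{M>x}\sim\left(ka^\beta+(1-ka)^\beta\right)x^\beta,\qquad k=\lfloor1/a\rfloor .
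\]
Indeed, $q(tx)\sim(tx)^\beta$ for $0<t<a$, and $q=\infty$ on $[ax,\infty)$. Also, $q(u)\geq(1-\eps)u^\beta$ for $u$ beyond a constant $u_0$. Pieces below $u_0$ cost at least a fixed multiple of their total size, so they cover only $o(x)$ in a nearly optimal choice. By concavity, the minimum of $\sum t_i^\beta$ subject to $0\leq t_i\leq a$ and $\sum t_i=1$ is the constant displayed.

\item Let $\Prob{B>u}$ be regularly varying with index $-\alpha<-2$, let $\Exp{A^2}<\infty$ and $y=ax$, and choose $r$ so that $-\mu x\sim\ell\log x$ with $\ell>0$. Then
\[
\frac{-\log\Prob{M>x}}{\log x}\to\min_{k\geq0}\Big\{k(\alpha-2)+\frac{2\ell}{\sigma^2}(1-ka)^+\Big\}.
\]
Here $q(tx)\sim(\alpha-2)\log x$ for $0<t<a$, and $q(u)\geq(\alpha-2-\alpha\eps)\log x$ for $u\geq x^{1-\eps}$. For smaller $u$, the bound $\Exp{(X-u)^+}\leq\Exp{X^2}/(4u)$ gives $q(u)\geq\theta u$, so such pieces can be merged into $z_0$. If $0<1-a\lfloor1/a\rfloor<(\alpha-2)\sigma^2/(2\ell)<a<1$, the minimum is attained by $\lfloor1/a\rfloor$ large claims, with the diffusive term covering the round-off.

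\item For $\mu\in(-\infty,0)$, $\eta\in(0,1)$ and large $y$, Theorem 1.2 of \cite{JZ} states, under further conditions on the law, that
\[
\Prob{M(y)>x}\leq\Big(\frac{y\Prob{X>y}}{\eta|\mu|}\Big)^{x/y},\qquad x>0 .
\]
It is conjectured in Section 3 of that paper that this fails if $\Prob{X>u}=e^{-g(u)}$ for large $u$, with $g(u)=u/(\log u)^\zeta$ and $\zeta\in(0,1)$. In fact it remains true. Define $s$ by $e^{sy-g(y)}=\eta|\mu|/y$, so that $s\to0+$ as $y\to\infty$. Consider $u\leq y$ in the range where $g$ is concave. If $g'(u)\geq s$, then
\[
e^{su-g(u)}\leq e^{ug'(u)-g(u)}=\exp\{-\zeta u/(\log u)^{1+\zeta}\},
\]
which is integrable. If $g'(u)<s$, then $e^{su-g(u)}\leq e^{sy-g(y)}=\eta|\mu|/y$. By dominated convergence,
\[
\frac{\varphi_y(s)-1}s=\int_0^ye^{su}\Prob{X>u}du-\int_{-\infty}^0e^{su}\Prob{X\leq u}du\leq\mu+\eta|\mu|+o(1).
\]
Thus $\gamma(y)\geq s$ for large $y$, and (\ref{lund}) gives the bound.
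\end{enumerate}

\begin{thebibliography}{99}
\bibitem{DFK} D. Denisov, S. Foss and D. Korshunov. Tail asymptotics for the supremum of a random walk when the mean is not finite. \emph{Queueing Syst.}, 46:15--33, 2004.
\end{thebibliography}

\appendix
\section{Bounding mean passage times}

We prove (\ref{ladder}) and (\ref{Tbounds}), assuming that $M<\infty$ a.s. The identities (\ref{occ}) and (\ref{dual}) below are classical \cite[Chapter VIII]{APQ}, and (\ref{pruitt}) is Pruitt's estimate \cite{P}. We include the short arguments to cover killing and to fix the constants.

Let $\tau_-=\inf\{j\geq1:S_j\leq0\}$. By time reversal, $\Prob{\tau_->j,S_j\leq u}$ is the probability that $j$ is a strict ascending ladder epoch and $S_j\leq u$. Such an epoch is the last one with probability $p_0$. Summing over $j\geq0$ gives
\begin{equation}\label{occ}
\Exp{\#\{0\leq j<\tau_-:S_j\leq u\}}=\frac{\Prob{M\leq u}}{p_0},\qquad\Exp{\tau_-}=\frac1{p_0}.
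\end{equation}
Let $U(z)$ be the expected number of weak descending ladder epochs $j\geq0$ with $S_j>-z$. The time before the walk enters $[-\infty,-z]$ consists of the excursions that start at these epochs, so $T(z)=U(z)/p_0$. A second time reversal gives
\begin{equation}\label{dual}
\sum_{j\geq0}\Prob{\max_{i\leq j}S_i\leq0,\ S_j>-z}=U(z)=p_0T(z),\qquad z>0 .
\end{equation}
Conditioning on the step that takes the walk above zero, we obtain (\ref{ladder}).

Next, let $\nu$ be the exit time of the walk from $(-z/2,z/2)$. It has a finite mean. Let $R_j$ be the walk whose steps are the $X_i/z$, clipped to $[-1,1]$. A clipped step forces an exit, so $\nu$ is also the exit time of $R_j$ from $(-1/2,1/2)$, and $1/2\leq|R_\nu|\leq3/2$. By optional stopping,
\[
\Exp{R_\nu}=\Exp{Z_z}\Exp\nu,\qquad
\Exp{R_\nu^2}=\Exp{Z_z^2}\Exp\nu+2\Exp{Z_z}\,\mathbb E\Big[\sum_{j<\nu}R_j\Big].
\]
The last term is at most $|\Exp{Z_z}|\,\Exp\nu\leq3/2$ in absolute value. Hence
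\begin{equation}\label{pruitt}
\frac14\leq h(z)\Exp\nu\leq\frac{21}4 .
\end{equation}
Since $T(z)\geq\Exp\nu$, the first inequality in (\ref{Tbounds}) follows.

For the second, let $a=z/6>m$, so that $\Prob{M<a}\geq1/2$. Let $V_t$ be the supremum, over all starting points, of the expected number of visits to $[-a,a]$ up to time $t$. It suffices to consider starting points in $[-a,a]$. When the walk first moves a distance $3a$ or more from such a point, it does so downwards with probability at least $1/2$. It is then at or below $-2a$, and with conditional probability at least $1/2$ it never returns to $[-a,a]$. Thus $V_t\leq\Exp\nu+\frac34V_t$. By (\ref{pruitt}), the expected total number of visits to $[-a,a]$ is at most $21/h(z)$.

On the other hand, consider the excursions that start at weak descending ladder epochs above $-a$. Whenever such an excursion is at most $a$ above its starting point, the walk is in $[-a,a]$. By (\ref{occ}), the expected number of these times is
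\[
U(a)\frac{\Prob{M\leq a}}{p_0}\geq\frac{T(a)}2 .
\]
We conclude that $T(z)\leq6T(a)\leq252/h(z)$.

\end{document}
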